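# Matching the weight oracle: the iterated preprocessed Yaroslavsky filter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when prefiltering can replace an oracle in a neighborhood filter. The preprocessed Yaroslavsky filter averages pixels that look alike in a pilot image. On cartoon images with $n^d$ pixels, its known risk bounds stop at $1/n$. We show that iterating it, with one radial convolution between rounds, attains the minimax rate up to a logarithmic factor. This holds in every dimension $d\ge2$, for pieces of any smoothness $\alpha\ge1$ and edges of any smoothness $\gamma>1$, when the pixel lattice is in general position. All windows are balls, pixels are compared through a single number, and every round reuses the same noisy image. If $\gamma>2\alpha(d-1)/d$, the worst-case risk is asymptotically equal to that of the weight oracle. Below this threshold no estimator attains the oracle's rate.

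## 1 Introduction

This paper concerns the preprocessed Yaroslavsky (PY) filter of Salmon, Willett and Arias-Castro [14]. Their aim was to imitate a *weight oracle*, which reads its weights from the noiseless image. Their risk bound exceeds the oracle's by the width $\widetilde h$ of the band around the edge in which the pilot may be wrong. The only pilot they could analyze, a linear filter, needs $\widetilde h\gg1/n$. The oracle is typically far more accurate than that.

The same obstacle appears for non-local means (NLM) [1]. Maleki, Narayan and Baraniuk [9] proved a lower bound of order $1/n$ for NLM in a pixel-averaged model, and blamed its isotropic neighborhoods [10]. They reached the benchmark $n^{-4/3}$ for planar $C^2$ edges, up to logarithms and in white noise, by searching over oriented patches. The minimax rates go back to Korostelev and Tsybakov [8]. The methods designed to attain them fit the edge or use a dictionary of orientations or shapes [3, 4, 6, 8, 13].

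We show that prefiltering can supply this geometry by itself. We call the method the *iterated preprocessed Yaroslavsky (IPY) filter*. There are three contributions.

- Sub-pixel accuracy: for $\gamma\le2$, a version that runs on the pixel grid with an ordinary blur yields a pilot with $\widetilde h\ll1/n$. For planar $C^2$ edges, $\widetilde h\asymp n^{-4/3}\log^4n$ (Theorem 1).
- Edges of any order: with a band-pass kernel in place of the blur, the filter is minimax up to logarithms for all $\alpha$, $\gamma$ and $d$ (Theorems 2 and 3).
- A sharp threshold: the filter matches the oracle, constant included, when $\gamma>2\alpha(d-1)/d$. No estimator matches it when $\gamma<2\alpha(d-1)/d$ (Corollary 1).

The building blocks have precedents. Adaptive weights smoothing [12] and the rolling guidance filter [16] recompute weights from the previous estimate. Averaging the pixels nearest in gray level goes back to [5]. The link between Yaroslavsky's filter and level lines is studied in [2], and band-pass edge detection is due to [11]. To our knowledge, the contraction argument that combines them is new.

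Section 2 sets up the model and Section 3 defines the filters. Section 4 presents the algorithm and its risk bounds. Section 5 proves optimality.

## 2 Problem formulation

Let $d\ge2$, $D=[0,1]^d$ and $N=n^d$. At pixels $x_i\in D$ we observe
$$y_i=f_i+\varepsilon_i,\qquad f_i=f(x_i),$$
where the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is fixed. We write $B(x,r)$ for a closed Euclidean ball, $|S|$ for the volume of $S$, and $\#S$ for the number of pixels in $S$.

We consider four designs, all known to the estimator and independent of the noise.

- The *fixed lattice* of [14] is $D\cap n^{-1}(\mathbb Z^d+U)$ with $U=(\frac12,\dots,\frac12)$.
- The *shifted lattice* takes $U$ uniform on $[0,1)^d$.
- The *lattice in general position* is $D\cap(\rho n)^{-1}R(\mathbb Z^d+U)$. The shift $U$, the rotation $R$ and the zoom $\rho\in[1,2]$ are independent and uniform.
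- The *jittered design* of [8] has one independent uniform point in each of the $N$ cells of side $1/n$.

We call the last two *generic*. Some randomness is needed, since no estimator beats $1/n$ in the worst case on the fixed lattice (Theorem 3). All four designs satisfy, for some $C_1=C_1(d)$,
$$Nr^d/C_1\le\#B(x,r)\le C_1Nr^d\qquad(x\in D,\ C_1/n\le r\le1).\tag{1}$$

**Lemma 1 (Generic designs)** *If $C_1$ is large enough, then for a generic design and every Borel set $S\subset D$ of positive volume,*
$$\mathbb P\big(\#S\notin[N|S|/C_1,\ C_1N|S|]\big)\le C_1/(N|S|).$$

*Proof:* For the jittered design, $\#S$ has mean $N|S|$ and variance at most $N|S|$. For the lattice we use Parseval's identity in $U$, as in [7]. Given $(\rho,R)$, the count has mean $\rho^dN|S|$ and variance
$$(\rho n)^{2d}\sum_{m\in\mathbb Z^d\setminus\{0\}}|\widehat{\mathbb 1_S}(\rho nRm)|^2 .$$
The density of $\rho nRm$ at $\xi$ is at most $C|\xi|^{-d}\mathbb 1\{|m|\le|\xi|/n\}$, so these densities sum to at most $C/N$. By Plancherel's theorem, the expected conditional variance is at most $CN|S|$. Chebyshev's inequality finishes both cases. ∎

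For $\beta\ge1$ and $k=\lceil\beta\rceil-1$, let $\mathcal H(\beta,C_0)$ consist of the $C_0$-Lipschitz functions on $\mathbb R^d$ whose derivatives of orders $1,\dots,k$ are bounded by $C_0$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $C_0$.

**Definition 1 (Cartoon class)** *Let $\alpha\ge1$, $\gamma>1$ and $\mu=1/C_0$. The class $\mathcal F(\alpha,\gamma,C_0)$ consists of the functions*
$$f=f_+\mathbb 1\{\phi>0\}+f_-\mathbb 1\{\phi\le0\},$$
*where $f_\pm\in\mathcal H(\alpha,C_0)$ take values in $[0,1]$ and $\phi\in\mathcal H(\gamma,C_0)$. The edge $\Gamma=\{\phi=0\}$ is a nonempty subset of $[\mu,1-\mu]^d$, on which $|\nabla\phi|\ge\mu$ and $|f_+-f_-|\ge\mu$.*

The worst-case risk is $\mathcal R_n(\widehat{\mathbf f})=\sup_{f\in\mathcal F}N^{-1}\mathbb E\|\widehat{\mathbf f}-\mathbf f\|_2^2$, with expectation over the noise and the design. The two relevant rates are
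$$\mathcal R^{\rm WO}=N^{-2\alpha/(2\alpha+d)},\qquad\mathcal R^{\rm E}=N^{-\gamma/(\gamma+d-1)}.$$

**Constants.** The algorithm has an integer parameter $A$. Constants $c,C,C_2,C_3$ may depend on $d,\alpha,\gamma,C_0,\sigma$, the kernels and the polynomial degree, but not on $f$, $n$ or $A$. Constants $C_A$ may also depend on $A$. All statements hold for fixed, sufficiently large $A$ and $n\ge n_0(A)$, uniformly in $f$.

**Geometry.** Let $s$ be the signed distance to $\Gamma$, positive where $\phi>0$. It is 1-Lipschitz. The two *sides* are $\{s>0\}$ and $\{s\le0\}$. Put $\nu=\nabla\phi/|\nabla\phi|$ on $\Gamma$. Near each of its points, $\Gamma$ is a graph over the tangent plane with uniformly bounded Hölder norm of order $\gamma\wedge2$. Hence there is $r_0\in(0,\mu)$ such that, for $z\in\Gamma$ and $0<t\le r\le r_0$:

- **(G1)** $|s(x)-\nu(z)\cdot(x-z)|\le C|x-z|^{\gamma\wedge2}$ on $B(z,r_0)$.
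- **(G2)** A $t$-separated subset of $\Gamma\cap B(z,r)$ has at most $C(r/t)^{d-1}$ points. So $\{|s|\le t\}\cap B(z,r)$ has volume at most $Cr^{d-1}t$ and, if $r\ge1/n$, contains at most $CNr^{d-1}(t+1/n)$ pixels. These bounds hold for the whole edge with $r=1$.
- **(G3)** If $t\le r/8$, each of the two layers $\{x\in B(z,r):t\le\pm s(x)\le1.1t\}$ contains at least $c(r/t)^{d-1}$ disjoint balls of radius $t/20$.

For (G3), take lines parallel to $\nu(z)$ through a grid of mesh $t$ in the tangent disc of radius $r/4$. By (G1), each line has a point of height at most $r/4$ where $\pm s=1.05t$. Center the balls there.

## 3 Neighborhood filters

A neighborhood filter can be evaluated at any point $x\in D$:
$$\frac{\sum_j\omega_j(x)y_j}{\sum_j\omega_j(x)},\qquad\text{with }0/0=0.\tag{2}$$
Its local polynomial (LPR) version fits a polynomial of fixed degree at least $\lceil\alpha\rceil-1$ by weighted least squares. It returns the fitted value at $x$, clipped to $[0,1]$, or $0$ if the fit is not unique.

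**PY filter and weight oracle (WO):** Given a pilot $u$, the estimator $\widehat{\mathbf f}^{\rm PY}[u]$ is LPR with weights
$$\omega_j(x)=\mathbb 1\{|x-x_j|\le h\}\,\mathbb 1\{|u(x)-u(x_j)|<\mu/2\},$$
where $h$ is within a factor 2 of $N^{-1/(2\alpha+d)}$. The weight oracle is $\widehat{\mathbf f}^{\rm WO}=\widehat{\mathbf f}^{\rm PY}[f]$. We measure the distance to it by
$${\rm Gap}_f(\widehat{\mathbf f})=N^{-1}\mathbb E\|\widehat{\mathbf f}-\widehat{\mathbf f}^{\rm WO}\|_2^2 .$$

Call $u$ *accurate* at $x$ if $|u(x)-f(x)|\le\mu/8$, and put $h_0=\mu^2/8$. If $|x-x'|\le h_0$, then $|f(x)-f(x')|$ is at most $\mu/8$ for points on the same side and at least $7\mu/8$ otherwise. So if $u$ is accurate at both points,
$$|u(x)-u(x')|<\mu/2\iff x\text{ and }x'\text{ are on the same side}.\tag{3}$$

**Lemma 2 (Weight oracle)** *We have $\mathcal R_n(\widehat{\mathbf f}^{\rm WO})\le C\mathcal R^{\rm WO}$. Let $\mathcal B$ be a set that depends only on $f$ and the design. If, with probability at least $1-C/N$, the pilot $u$ is accurate at all pixels outside $\mathcal B$, then*
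$${\rm Gap}_f(\widehat{\mathbf f}^{\rm PY}[u])\le C(1+\mathbb E\#\mathcal B)/N .$$

*Proof:* Condition on the design and fix $x_i$. Let $Z_j$ be the vector of monomials in $(x_j-x_i)/h$. The fitted coefficients are $\Sigma^{-1}m$, where
$$\Sigma=\frac1{Nh^d}\sum_j\omega_jZ_jZ_j^\top,\qquad m=\frac1{Nh^d}\sum_j\omega_jZ_jy_j .$$
Write $\Sigma_*,m_*$ for the oracle's versions. By (3), the oracle uses the part of $B(x_i,h)\cap D$ on the side of $x_i$. This part contains a ball of radius $ch$: use (G3) if $|s(x_i)|<h/2$, the other case being clear.

By equivalence of norms, a polynomial with unit coefficient vector has modulus at least $c$ on some sub-ball of radius $c'h$. Thus (1) gives $\Sigma_*\succeq cI$. The oracle therefore has bias at most $Ch^\alpha$ and variance at most $C/(Nh^d)$ before clipping. This is the first claim, known on the fixed lattice from [1, 14].

Let $\beta_i=\#(\mathcal B\cap B(x_i,h))/(Nh^d)$, and suppose $x_i\notin\mathcal B$. On the stated event, (3) shows that the two sets of weights differ only on $\mathcal B$. Hence $\|\Sigma-\Sigma_*\|\le C\beta_i$. If $\beta_i$ is below a small constant, the two estimates differ by at most
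$$\frac C{Nh^d}\Big(\sum_{x_j\in\mathcal B\cap B(x_i,h)}|y_j|+\beta_i\sum_{x_j\in B(x_i,h)}|y_j|\Big),$$
whose second moment is at most $C\beta_i^2\le C\beta_i$. For larger $\beta_i$, their squared difference is at most $1\le C\beta_i$. Finally $\sum_i\beta_i\le C\#\mathcal B$, and each pixel in $\mathcal B$ contributes at most 1. ∎

The pilot will be built from three operations.

**Wide PY:** Let $\chi(x)=\exp(-1/(1-|x|^2))$ for $|x|<1$, and $\chi=0$ elsewhere. Then ${\rm Wide}(u)$ is (2), clipped to $[-1,2]$, with
$$\omega_j(x)=\chi\big((x-x_j)/h_0\big)\,\mathbb 1\{|u(x)-u(x_j)|<\mu/2\}.$$

**Narrow PY:** Given a guide $g$, let $h_y(x)$ be the larger of $1/N$ and the $L$-th smallest value of $|g(x_j)-g(x)|$ over the pixels in $B(x,\ell)$. Then ${\rm Narrow}(g)$ is (2) with
$$\omega_j(x)=\mathbb 1\{|x-x_j|\le\ell\}\ \psi\Big(\frac{|g(x_j)-g(x)|}{h_y(x)}\Big),\qquad\psi(t)=\min\{1,(2-t)_+\}.$$
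A window with fewer than $L$ pixels gets $h_y(x)=\infty$. This does not occur with our parameters, so $\sum_j\omega_j(x)\ge L$.

**Linear filtering (LF):** Write $K_b=b^{-d}K(\cdot/b)$. The *blur* is
$${\rm LF}(v)(x)=N^{-1}\sum_jK_b(x-x_j)v(x_j),\qquad K=\chi.$$
The *band-pass filter of order $q$* is ${\rm LF}(v)=K_b*(v\mathbb 1_D)$, where $K(x)=K_0(|x|)$ and
$$\int_{\mathbb R^{d-1}}K_0(|x'|)\,dx'=1,\qquad\int_0^1K_0(t)\,t^{d-1+m}dt=0\quad(0\le m\le q).\tag{4}$$
We take $K_0(t)$ to be a polynomial of degree at most $q+1$ times $\exp(-1/[(t-\frac12)(1-t)])$ on $(\frac12,1)$, and zero elsewhere. Then (4) is a linear system with a positive definite Gram matrix, so it has a solution.

Both kernels are supported in the unit ball and are of Gevrey class 2. Hence
$$|\widehat K(\xi)|\le Ce^{-c\sqrt{|\xi|}}.\tag{5}$$

## 4 The Iterated Preprocessed Yaroslavsky (IPY) Filter

### 4.1 Proposed algorithm

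Set $g^0=0$. For $k=0,\dots,k_*$, where $k_*=\lceil\log_2N\rceil$, compute:

1. $u^k={\rm Narrow}(g^k)$,
2. $v^k={\rm Wide}(u^k)$,
3. $g^{k+1}={\rm LF}(v^k)$.

The output is $\widehat{\mathbf f}^{\rm IPY}=\widehat{\mathbf f}^{\rm PY}[u^{k_*}]$. The parameters are
$$L=\lceil\log^{2d+2}n\rceil,\qquad\ell_*=(L/N)^{1/(\gamma+d-1)},\qquad\ell\in[\ell_*,2\ell_*],\qquad b=A\ell .$$
We put $\widetilde h=\ell_*^\gamma$, which is $\mathcal R^{\rm E}$ up to a logarithmic factor. Note that
$$N\ell^{d-1}b^\gamma\ge A^\gamma L,\qquad 1/N\le\widetilde h\ll1/n\ll\ell .\tag{6}$$

The idea is as follows. Suppose $v^k$ is wrong only within distance $w$ of the edge. The level sets of $g^{k+1}$ may then be displaced by $w$, but their slope is off by only $w/b$. The displacement is harmless, because the narrow filter sees only differences of guide values. Across a window of radius $\ell$, the slope error causes a drift of $w/A$. So the band of errors contracts in each round.

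### 4.2 Preliminary bounds

On $\{|s|\le2b\}$ define
$$F_\pm(x)=\frac{\sum_\pm\chi((x-x_j)/h_0)\,y_j}{\sum_\pm\chi((x-x_j)/h_0)},\qquad\bar v=F_+\mathbb 1\{s>0\}+F_-\mathbb 1\{s\le0\},$$
where $\sum_\pm$ runs over the pixels on one side. By (G3) and (1), both denominators are at least $cN$.

The guides depend on the noise, so we control all possible guides at once.

**Lemma 3 (Noise)** *Given the design, there is an event $\mathcal E$ of probability at least $1-C/N$ on which the following hold.*

*(a) $\max_j|y_j|\le\log n$ and $\sum_j|y_j|\le CN$.*

*(b) On $\{|s|\le2b\}$, we have $|F_\pm-f_\pm|\le\mu/4$, and the derivatives of $F_\pm$ up to any fixed order are bounded by a constant.*

*(c) For every measurable $v$ with $|v|\le2$ and every $x\in D$, the narrow weights with guide $g={\rm LF}(v)$ satisfy*
$$\Big|\sum_j\omega_j(x)\varepsilon_j\Big|\le\frac C{\sqrt{\log n}}\sum_j\omega_j(x).$$

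*Proof:* Part (a) follows from the Gaussian tail bound and Chebyshev's inequality. It gives the derivative bounds in (b). The signal part of $F_\pm$ is within $\mu/8$ of $f_\pm$. The function $N^{-1}\sum_\pm\chi((x-x_j)/h_0)\varepsilon_j$ is $O(\sqrt{\log n/N})$ on a grid of mesh $1/n$, by a union bound, and is $C$-Lipschitz by (a). This proves (b).

For (c), balls have VC dimension $d+1$, so there are at most $(CN)^{d+1}$ distinct sets $J=\{j:|x_j-x|\le\ell\}$. Fix a center $x_J\in D$ for each. On $B(x_J,\ell)$ we have $g=K_b*m$, where $m$ is a signed measure on $B(x_J,2b)$ of total variation at most $Cb^d$.

Expand $K_b*m$ in a Fourier series on the cube of side $6b$ centered at $x_J$. By (5), the coefficient of index $\xi\in\mathbb Z^d$ has modulus at most $Ce^{-c\sqrt{|\xi|}}$. Keep the indices $|\xi|\le C\log^2n$, and round these coefficients to precision $N^{-5}$. This changes $g$ on $B(x_J,\ell)$ by at most $N^{-4}$. Also round $g(x)\in[-C,C]$ and $h_y(x)\in[1/N,C]$ upward to multiples of $N^{-5}$.

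Each weight changes by at most $CN^{-3}$. The rounded weight vectors $\omega'$ belong to a family of size $\exp(C\log^{2d+1}n)$ that does not depend on the noise. By a union bound, with probability at least $1-1/N$ they all satisfy
$$\Big|\sum_j\omega_j'\varepsilon_j\Big|\le C\Big(\log^{2d+1}n\sum_j\omega_j'\Big)^{1/2}.$$
The rounding error is negligible by (a). Since $\sum_j\omega_j\ge L$, part (c) follows. ∎

Call $x$ *pure in round $k$* if every pixel with positive weight in $u^k(x)$ lies on the side of $x$. By Lemma 3(c), on $\mathcal E$,
$$x\text{ pure in round }k\ \Longrightarrow\ |u^k(x)-f(x)|\le C/\sqrt{\log n}.\tag{7}$$
In particular $u^k$ is accurate there. Points with $|s(x)|>\ell$ are pure in every round.

**Lemma 4 (Wide step)** *On $\mathcal E$, suppose that all but at most $pN$ pixels are pure in round $k$, where $p\le C\ell$. If $x$ is pure in round $k$ and $|s(x)|\le2b$, then $|v^k(x)-\bar v(x)|\le Cp\log n$.*

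*Proof:* By (3) and (7), the sums defining $v^k(x)$ and $\bar v(x)$ differ in at most $pN$ terms. Each term is at most $\log n$ in modulus, and both denominators are at least $cN$. Clipping only reduces the difference, because $\bar v(x)\in[-1,2]$. ∎

### 4.3 Performance bounds on the pixel grid

With the blur, the algorithm evaluates all images at pixels only.

**Theorem 1** *Let $1<\gamma\le2$, and let the design be $D\cap n^{-1}(\mathbb Z^d+U)$ for an arbitrary fixed $U$. Run IPY with the blur. With probability at least $1-C/N$,*
$$|u^{k_*}(x_i)-f_i|\le C/\sqrt{\log n}\qquad\text{for all }i\text{ with }|s(x_i)|>C_A\widetilde h .\tag{8}$$
*Consequently*
$${\rm Gap}_f(\widehat{\mathbf f}^{\rm IPY})\le C\big(1+\#\{|s|\le C_A\widetilde h\}\big)/N.\tag{9}$$
*The gap is at most $C/n$ on the fixed lattice and at most $C_A\widetilde h$ on the shifted lattice.*

**Remark 1** Inequality (8) is the deviation bound assumed in [14, Theorem 2], for a band much thinner than a pixel. On a fixed lattice such a band can contain far more than $N\widetilde h$ pixels, which is why (9) counts them.

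**Remark 2** A thin strip may miss the lattice altogether, but one centered at a pixel always contains its share of lattice points. This makes the proof uniform in the orientation of the edge.

*Proof:* Work on $\mathcal E$. We claim that, for $Ab^\gamma\le w\le\ell$, if all pixels with $|s|>w$ are pure in round $k$, then all pixels with $|s|>w/2$ are pure in round $k+1$.

Granting the claim, induction shows that pixels with $|s|>\max\{2^{-k}\ell,Ab^\gamma\}$ are pure in round $k$. Then (7) gives (8), and Lemma 2 gives (9). The last sentence follows from (G2), since $\mathbb E\#S=N|S|$ on the shifted lattice.

To prove the claim, write $v=v^k$ and $g=g^{k+1}$. Fix a pixel $x$ with $w/2<s(x)\le\ell$; the other side is symmetric. Let $z$ be a nearest point of $\Gamma$, and put
$$\nu=\nu(z),\qquad\Delta=F_+(z)-F_-(z),\qquad\lambda(x')=\nu\cdot(x'-z)-w/8 .$$
Then $\mu/2\le|\Delta|\le2$. Since $w\ge Ab^\gamma$, (G1) gives $s-w/4\le\lambda\le s$ on $B(z,2b)$.

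*Step 1: lattice counts.* Let $\Lambda=n^{-1}\mathbb Z^d$. We use the classical argument behind Minkowski's theorem. If $Q$ is a symmetric convex body, any translate of $Q/2$ contains at most ${\rm card}(\Lambda\cap Q)$ points of $\Lambda$: subtract one of these points from all of them. Averaging over translates gives ${\rm card}(\Lambda\cap Q)\ge2^{-d}N|Q|$.

Put $P=\{\kappa:|\kappa|\le b,\ |\nu\cdot\kappa|\le w\}$ and $M={\rm card}(\Lambda\cap\frac14P)$. Using (6), we obtain
$$M\ge cNb^{d-1}w,\qquad{\rm card}(\Lambda\cap A^{-1}P)\ge cN\ell^{d-1}w/A\ge L.\tag{10}$$
The body $3P$ is covered by $C$ translates of $P/8$. So every translate of $3P$ contains at most $CM$ points of $\Lambda$, and at most $CM$ pixels.

*Step 2: the guide is nearly a monotone function of $\lambda$.* For pixels in $B(z,2b)$ write
$$v(x_j)=F_-(z)+\Delta\mathbb 1\{\lambda(x_j)>0\}+r_j .$$
Those with $|\lambda(x_j)|\le2w$ lie in $z+3P$ and have $|r_j|\le C$. For the others, Lemmas 3(b) and 4 and (G2) give
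$$|r_j|\le C\big(b+(w+1/n)\log n\big)\le Cw/b .$$
Here we used $b^2\le w$, $b\log n\le1$ and $w/b\ge b^{\gamma-1}\ge N^{-1/(d+1)}\ge(\log n)/n$. By (1) and (10), $\sum_j|r_j|\le CM$.

For each pixel $x'\in B(x,\ell)$, translation invariance of the lattice gives
$$Nb^dg(x')={\rm const}+\Delta\,\Phi(\lambda(x'))+e(x'),$$
where
$$\Phi(t)=\sum_{\kappa\in\Lambda}K(\kappa/b)\mathbb 1\{\nu\cdot\kappa<t\},\qquad e(x')=\sum_jK\Big(\frac{x'-x_j}b\Big)r_j .$$
The function $\Phi$ is nondecreasing. As $K$ is Lipschitz, $|e(x')-e(x)|\le CM/A$.

*Step 3: pixels across the edge are far in guide value.* If $s(x')\le0$, then $\lambda(x')\le0$, whereas $\lambda(x)>w/4$. At least $M/2$ points of $\Lambda\cap\frac14P$ have $\nu\cdot\kappa\ge0$. Each contributes at least $c$ to $\Phi(\lambda(x))-\Phi(\lambda(x'))$. Therefore
$$Nb^d|g(x')-g(x)|\ge(c-C/A)M.\tag{11}$$

*Step 4: at least $L$ pixels are close in guide value.* Take $x'=x+\kappa$ with $\kappa\in\Lambda\cap A^{-1}P$, so that $x'\in B(x,\ell)$. Let $I$ be the interval between $\lambda(x)$ and $\lambda(x')$, closed on the left and open on the right. Its length is $|\nu\cdot\kappa|\le w/A$. Put
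$$Z=\{\kappa'\in\Lambda:|\kappa'|\le b,\ \nu\cdot\kappa'\in I\}.$$
The sets $Z+m\kappa$, for $0\le m<A$, are disjoint and lie in $\lambda(x)\nu+3P$. Hence
$$|\Phi(\lambda(x'))-\Phi(\lambda(x))|\le C\,{\rm card}(Z)\le CM/A .$$
By (10) there are at least $L$ such pixels $x'$. So $Nb^dh_y(x)\le\max\{b^d,CM/A\}\le CM/A$.

For large $A$, (11) now shows that every pixel of the window across the edge has $|g(x')-g(x)|>2h_y(x)$. Its weight is zero, so $x$ is pure. ∎

**Example 1 (Curved edges on the fixed lattice)** Let $d=\gamma=2$, and let $\Gamma$ be a convex $C^2$ curve whose curvature lies between two positive constants. By van der Corput's theorem [15], if a convex region has a $C^2$ boundary with radius of curvature between $cn$ and $Cn$, then its number of integer points is its area plus $O(n^{2/3})$. Apply this to the inner and outer parallel curves of $\Gamma$, dilated by $n$. Then (9) gives a gap of $O(n^{-4/3}\log^4n)$, with no randomness in the design.

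### 4.4 Performance bounds for edges of any order

For $\gamma>2$, the level sets of the guide must follow the edge to higher order. The conditions (4) achieve this: near the edge, the filtered image $G=K_b*\bar v$ is almost a multiple of the signed distance.

**Lemma 5 (Band-pass response)** *Let $q\ge\gamma$ and work on $\mathcal E$. For $z\in\Gamma$, $\Delta=F_+(z)-F_-(z)$ and $x\in B(z,2\ell)$,*
$$|b\,G(x)-\Delta s(x)|\le(C/A)|s(x)|+Cb^\gamma .$$

*Proof:* We first show that $|G|\le Cb^{\gamma-1}$ on $\Gamma$. Fix $z\in\Gamma$ and let $\nu=\nu(z)$. In polar coordinates,
$$G(z)=\int_0^1K_0(t)t^{d-1}\,\mathsf M(bt)\,dt,\qquad\mathsf M(t)=\int_{|\xi|=1}\bar v(z+t\xi)\,d\xi .$$
Write $\xi=\nu\sin\theta+\zeta\cos\theta$, where $\zeta$ is a unit vector orthogonal to $\nu$ and $|\theta|\le\pi/2$. Let $\Pi$ be the Taylor polynomial of $\phi$ at $z$ of degree $\lceil\gamma\rceil-1$. Then
$$Q(t,\theta,\zeta):=\Pi(z+t\xi)/t=|\nabla\phi(z)|\sin\theta+t\,Q_1(t,\xi),$$
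where $Q_1$ is a polynomial with bounded coefficients.

For $0\le t\le c$, we have $\partial_\theta Q\ge c$ when $|\theta|\le\pi/4$, and $Q\,{\rm sign}(\theta)\ge c$ otherwise. So $Q$ has a unique zero $\theta_0(t,\zeta)$, and $|Q|\ge c|\theta-\theta_0|$. By the implicit function theorem, the $t$-derivatives of $\theta_0$ up to order $q+1$ are bounded.

Since $|\phi(z+t\xi)/t-Q|\le Ct^{\gamma-1}$, the sign of $\phi(z+t\xi)$ is that of $\theta-\theta_0$ unless $|\theta-\theta_0|\le Ct^{\gamma-1}$. Hence, for $0<t\le b$,
$$\mathsf M(t)=\int\Big[\int_{\theta_0}^{\pi/2}F_+(z+t\xi)\cos^{d-2}\theta\,d\theta+\int_{-\pi/2}^{\theta_0}F_-(z+t\xi)\cos^{d-2}\theta\,d\theta\Big]d\zeta+O(t^{\gamma-1}).$$
By Lemma 3(b), the main term has bounded $t$-derivatives up to order $q+1$. Thus $\mathsf M(t)$ is a polynomial of degree at most $q$ plus $O(t^{\gamma-1})$. The conditions (4) annihilate the polynomial, so $|G(z)|\le Cb^{\gamma-1}$.

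Next we estimate the gradient. Let $H(x)=F_-(z)+\Delta\mathbb 1\{\nu\cdot(x-z)>0\}$. By (G1) and Lemma 3(b), $\int_{B(z,2b)}|\bar v-H|=o(b^d)$. For $x'\in B(z,4\ell)$ it follows that
$$b\nabla G(x')=b\nabla(K_b*H)(x')+o(1)=\Delta\,\nu\int_{\{\nu\cdot\xi=\tau\}}K+o(1),\qquad\tau=\frac{\nu\cdot(x'-z)}b .$$
Here $|\tau|\le4/A$, and the hyperplane integral equals 1 at $\tau=0$ by (4). Hence $b\nabla G=\Delta\nu+O(1/A)$ on $B(z,4\ell)$.

Finally, let $z'$ be a point of $\Gamma$ nearest to $x$. Then $z'\in B(z,4\ell)$, $x-z'=s(x)\nu(z')$ and $\nu(z')=\nu+o(1)$. Integrate $\nabla G$ from $z'$ to $x$ and use $|G(z')|\le Cb^{\gamma-1}$. ∎

**Theorem 2** *Let $\gamma>1$, and run IPY with a band-pass filter of order $q\ge\gamma$. For a generic design,*
$$\sup_{f\in\mathcal F}{\rm Gap}_f(\widehat{\mathbf f}^{\rm IPY})\le C_A\widetilde h\asymp\Big(\frac{\log^{2d+2}n}{n^d}\Big)^{\gamma/(\gamma+d-1)} .$$
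*For all four designs, the gap is at most $C/n$.*

**Remark 3** This version evaluates $u^k$ and $v^k$ between pixels. It suffices to sample $v^k$ on a grid of mesh $1/N$, so the cost is polynomial in $N$. In the proof below, one then replaces $\mathcal B^k$ in $E_a^k$ by its $\sqrt d/N$-neighborhood, which obeys the same volume bound.

*Proof:* Choose a maximal $\ell/4$-separated set $\{z_a\}\subset\Gamma$. It has at most $C\ell^{1-d}$ points. Define tubes and layers by
$$T_a(t)=\{x\in B(z_a,2\ell):|s(x)|\le t\},\qquad S_a^\pm(t)=\{x\in B(z_a,\ell/2):t\le\pm s(x)\le1.1t\}.$$

*Step 1: the resolution of the design.* Consider the scales $t=1.1^mb^\gamma\le\ell/16$, for integers $m\ge0$. By (G2) and (G3), the three sets above have volume of order $\ell^{d-1}t$. Call $t$ *regular at $a$* if
$$\#S_a^+(t)\ge L,\qquad\#S_a^-(t)\ge L,\qquad\#T_a(t)\le C_2N\ell^{d-1}t,$$
where $C_2$ is a large constant. Let $V_a$ be $1.1$ times the largest irregular scale, or $b^\gamma$ if there is none.

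By (1), (6), (G2) and (G3), all scales $t\ge C/n$ are regular. Hence $V_a\le C/n\le\ell$ for every design. For a generic design, Lemma 1 and (6) show that $t$ is irregular with probability at most $C/(N\ell^{d-1}t)$. There are $O(\log n)$ scales, so
$$\mathbb EV_a\le b^\gamma+\frac{C\log n}{N\ell^{d-1}}\le Cb^\gamma .\tag{12}$$
We also have
$$\#T_a(t)\le CN\ell^{d-1}t\qquad(V_a\le t\le\ell).\tag{13}$$
To see this, round $t$ up to a scale if $t\le\ell/20$, and use (G2) otherwise.

*Step 2: local widths.* Starting from $W_a^0=\ell$, define
$$\mathcal B^k=\bigcup_aT_a(W_a^k),\qquad\overline W^k=\ell^{d-1}\sum_aW_a^k,$$
$$E_a^k=b^\gamma+\ell b^{-d}|\mathcal B^k\cap B(z_a,2b)|+\ell\,\overline W^k\log n,\qquad W_a^{k+1}=\min\{\ell,\ V_a+C_3E_a^k\},$$
where $C_3$ is a large constant. None of these quantities depends on the noise. Since $V_a\le W_a^k\le\ell$, (G2) and (13) give
$$|\mathcal B^k|\le C\overline W^k,\qquad\#\mathcal B^k\le CN\overline W^k,\qquad\overline W^k\le C\ell .\tag{14}$$

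*Step 3: on $\mathcal E$, every point of $D\setminus\mathcal B^k$ is pure in round $k$.* This holds for $k=0$ because $\mathcal B^0\supset\{|s|\le\ell\}$. Assume it for $k$, and write $g=g^{k+1}$.

Take $x\notin\mathcal B^{k+1}$. We may assume $t:=|s(x)|\le\ell$. Let $z$ be a nearest point of $\Gamma$, let $\Delta=F_+(z)-F_-(z)$, and choose $a$ with $|z-z_a|\le\ell/4$. Since $x\in B(z_a,2\ell)\setminus T_a(W_a^{k+1})$ and $t\le\ell$, we have $t>V_a+C_3E_a^k$.

On $B(z,2\ell)$, put $e=g-G=K_b*(v^k-\bar v)$. By Lemma 4 and (14), for $x'\in B(x,\ell)$,
$$b|e(x')-e(x)|\le C\ell b^{-d}\int_{B(z_a,2b)}|v^k-\bar v|\le CE_a^k .$$
Combine this with Lemma 5 and $|\Delta|\ge\mu/2$. For large $A$ and $C_3$ we get
$$\Big|\frac b\Delta\big(g(x')-g(x)\big)-\big(s(x')-s(x)\big)\Big|\le\frac{t+|s(x')|}{20}+\frac t{20}.\tag{15}$$

We claim that at least $L$ pixels $x'\in B(x,\ell)$ satisfy $|s(x')-s(x)|\le t/10$. If $t>\ell/16$, take the pixels of $B(x,t/10)$ and use (1). Otherwise choose the scale $t'$ with $t'\le t<1.1t'$. It is at least $V_a$, hence regular. Take the pixels of the layer $S_a^\pm(t')$ on the side of $x$, which lies in $B(x,\ell)$.

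For these pixels, (15) gives $|g(x')-g(x)|\le0.3\,t|\Delta|/b$. The same bound holds for $1/N$, because $t\ge b^\gamma\ge1/N$ and $b\to0$. Therefore $h_y(x)\le0.3\,t|\Delta|/b$.

For a pixel $x'\in B(x,\ell)$ across the edge, $|s(x')-s(x)|=t+|s(x')|$. So (15) gives
$$|g(x')-g(x)|\ge0.9\,t|\Delta|/b>2h_y(x).$$
Its weight is zero, so $x$ is pure.

*Step 4: contraction.* By (G2), each point lies in at most $CA^{d-1}$ of the balls $B(z_a,2b)$. Put $\overline V=\ell^{d-1}\sum_aV_a$. Summing the recursion over $a$ and using (14),
$$\overline W^{k+1}\le\overline V+Cb^\gamma+\Big(\frac CA+C\ell\log n\Big)\overline W^k\le\overline V+Cb^\gamma+\frac12\overline W^k .$$
Thus $\overline W^{k_*}\le2\overline V+Cb^\gamma+C/N$. This is always at most $C/n$. For a generic design, its expectation is at most $Cb^\gamma$ by (12). Lemma 2 with $\mathcal B=\mathcal B^{k_*}$, together with (7) and (14), completes the proof. ∎

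## 5 Optimality

The next result adapts the standard lower-bound construction [8] to our loss and designs.

**Theorem 3** *Let $C_0$ be large enough, depending on $d,\alpha,\gamma$. On the fixed lattice, every estimator has $\mathcal R_n\ge c(\mathcal R^{\rm WO}+1/n)$. On the other three designs, every estimator has $\mathcal R_n\ge c(\mathcal R^{\rm WO}+\mathcal R^{\rm E})$.*

*Proof:* We use Assouad's argument. Suppose that $f_0+\sum_{a\le m}\tau_a\varphi_a\in\mathcal F$ for all $\tau\in\{0,1\}^m$, where the $\varphi_a$ have disjoint supports. Put $\delta_a^2=\sum_i\varphi_a(x_i)^2$. Under the uniform prior, any guess of $\tau_a$ is wrong with conditional probability at least $\mathbb P(\mathcal N(0,1)>\delta_a/2\sigma)$. An estimate that is at least as close to the wrong alternative loses at least $\delta_a^2/4$ on that support. So $\mathcal R_n\ge cm/N$ whenever each $\delta_a$ lies in $[c,C]$ with probability at least $1/2$.

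Let $o$ be the center of $D$. Fix a smooth $\phi_0$ that equals $x^{(d)}-\frac12$ near $o$, where $x^{(d)}$ is the last coordinate. Choose it to be a negative constant outside $B(o,\frac15)$, with nonzero gradient on its zero set. Let $f_0=\mathbb 1\{\phi_0>0\}$.

*Smooth pieces.* Take $\varphi_a=h^\alpha\chi((\cdot-c_a)/h)$ for $m\asymp h^{-d}$ points $c_a\in D\setminus B(o,\frac14)$ at mutual distance at least $2h$. By (1), $\delta_a\asymp1$. This gives $\mathcal R_n\ge c\mathcal R^{\rm WO}$, even when the edge is known.

*Edges.* Take $m\asymp r^{1-d}$ points $c_a$ on the flat part of the edge, at mutual distance at least $2r$. Put
$$\phi_\tau=\phi_0+\sum_a\tau_ar^\gamma\chi\big((\cdot-c_a)/r\big).$$
For small $r$, the images $\mathbb 1\{\phi_\tau>0\}$ belong to $\mathcal F$. They have the required form with $\varphi_a=\mathbb 1_{S_a}$, where $c_a\in S_a$ and $|S_a|\asymp r^{\gamma+d-1}$.

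For a generic design, let $Nr^{\gamma+d-1}$ be a large constant. Lemma 1 controls $\delta_a^2=\#S_a$, and $m/N\asymp\mathcal R^{\rm E}$.

For the shifted lattice, first rotate and dilate the whole construction about $o$, by $R^{-1}$ and $\rho$. The images stay in $\mathcal F$. When $(\rho,R)$ is random, the counts have the same law as for the lattice in general position. Averaging the lower bound over $(\rho,R)$ gives the same rate.

For the fixed lattice, translate $\phi_0$ by at most $1/n$ so that the flat part passes through pixels. Take these pixels as the $c_a$, with $r=1/(2n)$. Then $\delta_a=1$ and $m/N\asymp1/n$. ∎

**Corollary 1 (When the oracle can be matched)** *Let $C_0$ be as in Theorem 3. Consider either a generic design with the band-pass filter of Theorem 2, or the shifted lattice with the blur and $\gamma\le2$. Then*
$$\mathcal R_n(\widehat{\mathbf f}^{\rm IPY})\le C_A(\mathcal R^{\rm WO}+\widetilde h),\tag{16}$$
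*which is the minimax rate up to a logarithmic factor in the second term. Moreover:*

- *if $\gamma>2\alpha(d-1)/d$, then $\mathcal R_n(\widehat{\mathbf f}^{\rm IPY})/\mathcal R_n(\widehat{\mathbf f}^{\rm WO})\to1$;*
- *if $\gamma<2\alpha(d-1)/d$, then $\mathcal R_n(\widehat{\mathbf f})/\mathcal R_n(\widehat{\mathbf f}^{\rm WO})\to\infty$ for every estimator.*

*On the fixed lattice, the filters of Theorems 1 and 2 attain the minimax rate $\mathcal R^{\rm WO}+1/n$ with no logarithmic loss.*

*Proof:* By the triangle inequality, the square roots of the IPY and oracle risks differ by at most $\sup_f{\rm Gap}_f^{1/2}$. The oracle's weights depend only on the two sides, so the bound for smooth pieces in Theorem 3 applies to it. With Lemma 2, this gives $\mathcal R_n(\widehat{\mathbf f}^{\rm WO})\asymp\mathcal R^{\rm WO}$. Finally, $\gamma/(\gamma+d-1)-2\alpha/(2\alpha+d)$ has the sign of $\gamma d-2\alpha(d-1)$. Now apply Theorems 1, 2 and 3. ∎

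**Corollary 2 (Unknown smoothness)** *Suppose $\sigma$ is known, and fix the kernel and the LPR degree. In the setting of Corollary 1, a data-driven choice of $(\mu,\ell,A,h)$ attains the rate (16) for all $\alpha,\gamma,C_0$ allowed by that kernel and degree.*

*Proof:* Draw $\boldsymbol\zeta\sim\mathcal N(0,\sigma^2I)$. Given the design, $\mathbf y+\boldsymbol\zeta$ and $\mathbf y-\boldsymbol\zeta$ are independent observations of $\mathbf f$ with noise variance $2\sigma^2$. Run IPY on the first, with $1/\mu$, $1/\ell$, $A$ and $1/h$ ranging over the powers of 2 in $[1,n]$. The classes increase with $C_0$, so one of these $O(\log^4n)$ outputs, say $\widehat{\mathbf f}_0$, attains the rate (16).

Select the output $\widehat{\mathbf f}$ closest to $\mathbf y-\boldsymbol\zeta$. Expanding the squares gives
$$\|\widehat{\mathbf f}-\mathbf f\|_2^2-\|\widehat{\mathbf f}_0-\mathbf f\|_2^2\le2Z\|\widehat{\mathbf f}-\widehat{\mathbf f}_0\|_2,$$
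where $Z$ is the largest modulus of $O(\log^4n)$ conditionally $\mathcal N(0,2\sigma^2)$ variables. Hence $\|\widehat{\mathbf f}-\mathbf f\|_2\le\|\widehat{\mathbf f}_0-\mathbf f\|_2+2Z$. The extra term is negligible, since $\mathbb EZ^2\le C\log\log n$. ∎

## 6 Conclusion

An iterated neighborhood filter with round windows and a scalar pilot exploits edge smoothness of every order. It matches the weight oracle throughout the range in which any estimator can, except possibly at the critical smoothness. The gain comes from the level sets of the filtered pilot, which align with the edge more closely in each round.

The results are asymptotic. We have not optimized the constants, the logarithmic factor or the running time, and we report no experiments. Removing the logarithm from the edge term remains open for this filter, as do corners, junctions and edges of vanishing contrast.

## References

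[1] E. Arias-Castro, J. Salmon and R. Willett. Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.*, 5, 2012.

[2] A. Buades, B. Coll and J.-M. Morel. Neighborhood filters and PDE's. *Numer. Math.*, 105, 2006.

[3] E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 57, 2004.

[4] V. Chandrasekaran, M. Wakin, D. Baron and R. Baraniuk. Representation and compression of multidimensional piecewise functions using surflets. *IEEE Trans. Inform. Theory*, 55, 2009.

[5] L. Davis and A. Rosenfeld. Noise cleaning by iterated local averaging. *IEEE Trans. Syst. Man Cybern.*, 8, 1978.

[6] D. Donoho. Wedgelets: nearly minimax estimation of edges. *Ann. Statist.*, 27, 1999.

[7] D. G. Kendall. On the number of lattice points inside a random oval. *Quart. J. Math.*, 19, 1948.

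[8] A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[9] A. Maleki, M. Narayan and R. Baraniuk. Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.*, 33, 2012.

[10] A. Maleki, M. Narayan and R. Baraniuk. Anisotropic nonlocal means denoising. *Appl. Comput. Harmon. Anal.*, 35, 2013.

[11] D. Marr and E. Hildreth. Theory of edge detection. *Proc. R. Soc. Lond. B*, 207, 1980.

[12] J. Polzehl and V. Spokoiny. Adaptive weights smoothing with applications to image restoration. *J. R. Stat. Soc. B*, 62, 2000.

[13] J. Polzehl and V. Spokoiny. Image denoising: pointwise adaptive approach. *Ann. Statist.*, 31, 2003.

[14] J. Salmon, R. Willett and E. Arias-Castro. A two-stage denoising filter: the preprocessed Yaroslavsky filter. arXiv:1208.6516, 2012.

[15] J. G. van der Corput. Über Gitterpunkte in der Ebene. *Math. Ann.*, 81, 1920.

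[16] Q. Zhang, X. Shen, L. Xu and J. Jia. Rolling guidance filter. In *ECCV*, 2014.
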